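# NONPARAMETRIC LOGISTIC REGRESSION: UNCORRELATED RESPONSES AND AN ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Eggermont and LaRiccia estimate a binary regression function by constrained maximum likelihood with a Fisher information penalty. Their Kullback-Leibler risk bounds carry a factor $\log n$, which they conjecture to be superfluous, and their proof uses only the first two moments of the responses. We determine how far such bounds can be lowered. Take an equally spaced design, a Sobolev ball of order $m=1$ or $2$ for the arcsine-root transform (with natural boundary conditions if $m=2$), and a smoothing parameter $h\asymp n^{-1/(2m+1)}$. For pairwise independent responses, the worst-case risk of the estimator is then $(2/\pi^2+o(1))(nh)^{-1}\log\log n$. No choice of $h$, even by an oracle, restores the usual rate. The iterated logarithm can persist under three-wise independence, and it disappears under four-wise independence.

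## 1. INTRODUCTION

The mean squared error of a smoothing spline is the same for uncorrelated errors as for independent ones. We ask whether penalized likelihood estimation for binary data shares this property, at least as far as rates are concerned. It does not, and the discrepancy can be computed exactly.

Let $x_i=(i-\frac12)/n$, and let $y_1,\dots,y_n\in\{0,1\}$ satisfy

$$\mathbb P[y_i=1]=p_o(x_i).\tag{1.1}$$

Such variables are uncorrelated if and only if they are pairwise independent. For $nh>2$, put $\varepsilon=(nh)^{-1}$. EGGERMONT and LARICCIA (2003), henceforth EL, estimate $p_o$ by the solution $p^{nh}$ of

$$\begin{aligned}&\text{minimize}&&L_n(p)+h^2\int_0^1\frac{|p'|^2}{p(1-p)}\\&\text{subject to}&&\varepsilon\le p\le1-\varepsilon,\end{aligned}\tag{1.2}$$

where $L_n(p)=-n^{-1}\sum_i\{y_i\log p(x_i)+(1-y_i)\log(1-p(x_i))\}$. With $\mathrm{kl}(u,v)=u\log(u/v)-u+v$, the loss is

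$$\Lambda(p,q)=\mathrm{KL}(p,q)+\mathrm{KL}(1-p,1-q),\qquad \mathrm{KL}(p,q)=\int_0^1\mathrm{kl}(p,q).\tag{1.3}$$

Smoothness is conveniently expressed through the angle $\theta_o=\arcsin\sqrt{p_o}$. Fix $L>0$, write $\|\cdot\|$ for the $L^2$ norm, and let

$$\mathcal F_1=\{p_o:\|\theta_o'\|\le L\},\qquad\mathcal F_2=\{p_o:\|\theta_o''\|\le L,\ \theta_o'(0)=\theta_o'(1)=0\}.\tag{1.4}$$

Throughout, $m$ is $1$ or $2$. The members of $\mathcal F_m$ satisfy the hypotheses of the corresponding part of the Main Theorem of EL, which asserts a risk of order $\varepsilon\log n$ for deterministic

$$h\asymp n^{-1/(2m+1)}.\tag{1.5}$$

Here $\varepsilon\asymp n^{-2m/(2m+1)}$ is the usual optimal rate, see STONE (1982), and EL conjecture that the factor $\log n$ may be dropped. Their model has independent responses. However, the only probabilistic input to their proof is the second moment calculation in their (5.11), and they state its prototype for uncorrelated variables. The following theorem gives the best bound obtainable from second moments.

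(1.6) MAIN THEOREM. *If $h$ satisfies (1.5), then*

$$\sup\ \mathbb E[\Lambda(p_o,p^{nh})]=\Bigl(\frac2{\pi^2}+o(1)\Bigr)\frac{\log\log n}{nh},$$

*where the supremum is over $p_o\in\mathcal F_m$ and all pairwise independent responses satisfying (1.1).*

The lower bound uses constant functions $p_o$, depending on $n$. It holds with probability tending to one, and so is not caused by rare samples. Nor is it caused by poor tuning.

(1.7) THEOREM. *There exist $c>0$ and, for each $n$, a function $p_o\in\mathcal F_m$ and pairwise independent responses satisfying (1.1), such that*

$$\mathbb P\Bigl[\ \inf_{h>2/n}\Lambda(p_o,p^{nh})\ge c\Bigl(\frac{\log\log n}n\Bigr)^{2m/(2m+1)}\Bigr]\longrightarrow1.$$

In expectation, the iterated logarithm also occurs for fixed $p_o$, and for other penalties. The integrand of $\int|p'|^2/w(p)$ is jointly convex in $(p,p')$ exactly when $w$ is concave. Let $U,V$ be independent and uniform on $[0,1]$, and set

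$$y_i=1\quad\text{if and only if}\quad (U+iV)\bmod1<p_o(x_i).\tag{1.8}$$

(1.9) THEOREM. *Let $w$ be positive and concave on $(0,1)$, let $h$ satisfy (1.5), and let $p^w$ solve (1.2) with $p(1-p)$ replaced by $w(p)$. There exists $c_w>0$ such that, for every fixed continuous $p_o$ and the responses (1.8),*

$$\liminf_{n\to\infty}\ \frac{nh}{\log\log n}\ \mathbb E[\Lambda(p_o,p^w)]\ge c_w\int_0^1p_o(1-p_o).$$

*These responses are pairwise independent, and three-wise independent if $p_o\equiv\frac12$.*

To remove the factor, one may assume more independence or modify the estimator. For a nonnegative function $q$ on $[0,1]$, let

$$q^\sharp(x)=\max\Bigl\{q(x),\ \sup_t\frac{q(t)}{10(1+|t-x|/h)^4}\Bigr\},\quad\text{and put}\quad\tilde p=\frac{(p^{nh})^\sharp}{(p^{nh})^\sharp+(1-p^{nh})^\sharp}.\tag{1.10}$$

(1.11) THEOREM. *Let $h$ satisfy (1.5). Uniformly over $p_o\in\mathcal F_m$,*

*(a) $\mathbb E[\Lambda(p_o,p^{nh})]=\mathcal O(n^{-2m/(2m+1)})$ for four-wise independent responses;*

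*(b) $\mathbb E[\Lambda(p_o,\tilde p)]=\mathcal O(n^{-2m/(2m+1)})$ for pairwise independent responses.*

So on $\mathcal F_m$ the conjectured rate holds for independent data, but it cannot be deduced from moments of order three or less.

(1.12) REMARK. Our formulation differs from that of EL in two details.

(a) They measure the loss from $p_h=\varepsilon+(1-2\varepsilon)p_o$. Since $|\Lambda(p_h,q)^{1/2}-\Lambda(p_o,q)^{1/2}|\le\sqrt{8\varepsilon}$ whenever $\varepsilon\le q\le1-\varepsilon$, the Main Theorem holds for their loss as well.

(b) For $m=2$ they require only $p_o'(0)=p_o'(1)=0$ at the boundary, and this is too weak. The function $p_o(x)=\sin^2(\pi x/2)$ satisfies their conditions (1.14)–(1.16). Yet for $h\asymp n^{-1/5}$ and large $n$, both losses exceed $c\,n^{-3/5}$, whatever the data.

Both claims are proved in §3.

Later work on unbounded log odds has dealt with independent data. It uses a truncated divergence (BOS and SCHMIDT-HIEBER (2022)), a smoothed estimator (BILODEAU, FOSTER and ROY (2023)), or the Hellinger distance (YARA and TERADA (2024)). The Hellinger distance does not detect the present effect, see (2.2).

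The closest precedent known to us is in the analysis of hashing. The cost of building a linear probing table is governed by a sum of squared run lengths. Under two- or three-wise independence, every dyadic scale can contribute equally to this sum, whereas four-wise independence makes the contributions summable. See PAGH, PAGH and RUŽIĆ (2009) and PĂTRAŞCU and THORUP (2016). The same mechanism is at work here, on the scales between $h$ and $h\log n$. Our task is to reduce the loss of the nonlinear estimator to such a sum, and to solve the resulting extremal problem.

## 2. THE STEPS OF THE PROOF

Here we derive the Main Theorem from results proved in §§3–7. Unless stated otherwise, $h$ satisfies (1.5), so that $h^{2m}\asymp\varepsilon$, the responses are pairwise independent, and $n$ is large. Fix $0<\eta\le1/100$. Constants $C,c$ may depend on $m$, $L$ and the constants in (1.5), and $C_\eta$ also on $\eta$. Put

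$$K=\log nh,\qquad A=11+\log(1/\eta),\qquad\theta=\arcsin\sqrt{p^{nh}},\qquad\phi=\log(p_o/p^{nh}).$$

**The first step** isolates the places where the estimator is much too small. For any $b\ge2$ and any positive function $q$,

$$\mathrm{KL}(p_o,q)\le C_b\|\sqrt{p_o}-\sqrt q\|^2+\int_0^1p_o\bigl(\log(p_o/q)-b\bigr)_+.\tag{2.1}$$

Indeed, $\mathrm{kl}(r,1)/(\sqrt r-1)^2$ is bounded on $[0,e^b]$, while for $r>e^b$ we have $\mathrm{kl}(r,1)\le r\log r$ and $r\le4(\sqrt r-1)^2$. With $\|f\|_h^2=\|f\|^2+h^2\|f'\|^2$, we show in §4 that

$$\mathbb E\|\theta-\theta_o\|_h^2\le C\varepsilon.\tag{2.2}$$

For $q=p^{nh}$, this controls the first term of (2.1).

**The second step** turns the other term into a sum of squared lengths. Call the components of $\{\phi>A\}$ *dips*. A dip is *regular* if its closure lies in $(0,1)$, its length is at most $2hK$, and $\max p_o\le e^\eta\min p_o$ on its closure. If $\mathcal I$ is the union of the other dips, then by §5,

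$$\mathbb E\int_{\mathcal I}p_o(\phi-A)_+\le C_\eta\varepsilon.\tag{2.3}$$

In §3 we show that, for all data,

$$|(\log p^{nh})'|\le(1+\varepsilon)/h.\tag{2.4}$$

At the ends of a regular dip $(t-a,t+a)$ we have $\phi=A$. So inside it,

$$\phi(x)\le A+\eta+(1+\varepsilon)(a-|x-t|)/h.$$

In particular, $\phi\le A+3$ there if $a\le h$. List the regular dips with $a>h$ as $I_j=(t_j-a_j,t_j+a_j)$, and let $p_j=\sup_{I_j}p_o$. Then (2.1), with $b=A+3$, gives

$$\mathbb E\,\mathrm{KL}(p_o,p^{nh})\le\frac{1+\varepsilon}h\,\mathbb EQ+C_\eta\varepsilon,\qquad Q=\sum_jp_ja_j^2.\tag{2.5}$$

**The third step** is the reproducing kernel argument of EL, carried out in a Sobolev space of order one half. It yields, in §6,

$$\mathbb EQ\le\Bigl(\frac2{\pi^2}+C\eta\Bigr)\frac{\log K+C_\eta}n\cdot\frac1n\sum_{i=1}^n(1-p_o(x_i)).\tag{2.6}$$

Interchanging zeros and ones gives a corresponding bound for $\mathrm{KL}(1-p_o,1-p^{nh})$, with the average of the $p_o(x_i)$ as the last factor. The two averages add up to one, and $\log K=\log\log n+\mathcal O(1)$. As $\eta$ is arbitrary, the upper bound of the Main Theorem follows.

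**The last step** is a construction, given in §7. In it, $h$ is not restricted by (1.5).

(2.7) PROPOSITION. *Let $H=n^{-1/(2m+1)}$, and let $T\subset[0,1]$ be a fixed interval. There are numbers $p_*\asymp(nH^{3/2})^{-1}$, depending also on $\eta$, with the following property. If $p_o=p_*$ on $T$ and $p_o\le2p_*$ everywhere, then there are pairwise independent responses satisfying (1.1) such that, with probability tending to one,*

$$\Lambda(p_o,p^{nh})\ge(1-9\eta)\,\frac{2|T|}{\pi^2}\,\frac{\log\log n}{nh}\qquad\text{for all }h\in[H/\log n,\ H\log n].$$

Taking $T=[0,1]$ completes the proof of the Main Theorem.

## 3. THE SHAPE OF THE ESTIMATOR

This section is deterministic, and any $h>2/n$ is allowed. The results are binary counterparts of the exponential kernel behavior of the density estimator of GOOD (1971), for which see EGGERMONT and LARICCIA (1999).

Let $\alpha=\arcsin\sqrt\varepsilon<\pi/4$. In terms of the angle, the penalty is $4h^2\|\theta'\|^2$ and the constraints are $\alpha\le\theta\le\pi/2-\alpha$. Hence $\theta$ is linear between design points and constant on $[0,x_1]$ and $[x_n,1]$. Write

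$$\theta_i=\theta(x_i),\qquad\theta_0=\theta_1,\qquad\theta_{n+1}=\theta_n,\qquad d_i=n(\theta_{i+1}-\theta_i).$$

Varying $\theta_i$ alone gives

$$4nh^2(d_i-d_{i-1})\le(1-y_i)\tan\theta_i-y_i\cot\theta_i\qquad\text{if }\theta_i<\pi/2-\alpha,\tag{3.1}$$

and the reverse inequality if $\theta_i>\alpha$. Let $S(J)=\sum_{x_i\in J}y_i$ and $P=\max p^{nh}$.

(3.2) LEMMA. *(a) The inequality (2.4) holds.*

*(b) For every closed interval $J\subset[0,1]$,*

$$S(J)\le n(|J|+7h)\max_J\frac{p^{nh}}{1-p^{nh}}.$$

*(c) If $h\le\frac14$ and $S(J)\le\bar p\,nh$ for all closed intervals $J\subset[0,1]$ of length $h$, then $P\le e^2\max(\varepsilon,4\bar p)$.*

*(d) If $S(I)=0$ for $I=(t-a,t+a)\subset[0,1]$, then for $x\in I$,*

$$p^{nh}(x)\le C\max\bigl\{\varepsilon,\ P\,e^{-(1-\varepsilon)(a-|x-t|)/h}\bigr\}.$$

PROOF. (a) Let $\kappa=(1+\varepsilon)/(2h)$, so that $4h^2\kappa^2\ge1+\kappa/n$. We show by induction that $d_i\le\kappa\tan\theta_i$, starting from $d_0=0$. If $\theta_i=\pi/2-\alpha$, then $d_i\le0$. Otherwise (3.1) applies. If $d_{i-1}>0$, the induction hypothesis gives

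$$\tan\theta_i\ge\tan\theta_{i-1}+d_{i-1}/n\ge d_{i-1}(1/\kappa+1/n).$$

So, whatever the sign of $d_{i-1}$,

$$d_i\le\Bigl(\frac\kappa{1+\kappa/n}+\frac1{4nh^2}\Bigr)\tan\theta_i\le\kappa\tan\theta_i.$$

Together with the reflected argument, this shows that $|\theta'|\le\kappa\tan\theta$ on each closed linear piece, which is (2.4).

(b) Let $\tau=\max_J\tan\theta$. There are at most $n|J|+1$ design points in $J$, which settles the case $\tau\ge1$. If $\tau<1$, sum (3.1) over $x_i\in J$ and bound the two remaining slopes by $\kappa\tau$. This gives

$$S(J)/\tau\le(n|J|+1+8nh^2\kappa)\,\tau\le n(|J|+7h)\,\tau.$$

(c) Let the maximum be attained at $x_i$. By reflection, assume $x_i\le\frac12$. Put $u=\sqrt P/e$ and $k=\lfloor nh\rfloor$, and suppose that $u^2>\varepsilon$. By (a), $\sin\theta\ge u$ on $[x_i,x_i+h]$. So the reverse of (3.1) holds at each design point $x_l$ of this interval, with right hand side at least $u-2y_l/u$. Since $d_{i-1}\ge0$,

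$$4nh^2d_{i+j}\ge(j+1)u-2\bar p\,nh/u,\qquad0\le j<k.$$

These slopes add up to $n(\theta_{i+k}-\theta_i)\le0$. Hence $u^2\le4\bar p\,nh/(k+1)\le4\bar p$.

(d) Let $\beta=2n\,\mathrm{arsinh}(\varepsilon/4)$, so that $1-\varepsilon\le2\beta h\le1$. Put

$$v(x)=\alpha+2(\max\theta)\,e^{-\beta a}\cosh\beta(x-t).$$

Then $v\ge\max\theta$ outside $I$, and $4n^2h^2\Delta v=v-\alpha$, where $\Delta$ is the second difference with step $1/n$. Suppose that $\theta_i-v(x_i)$, $0\le i\le n+1$, has a positive maximum at $i$. Then $x_i\in I$ and $\theta_i>\alpha$, so

$$4n^2h^2\Delta\theta_i\ge\tan\theta_i>v(x_i)-\alpha=4n^2h^2\Delta v(x_i).$$

This is impossible at a maximum. Therefore $\theta_i\le v(x_i)$ for all $i$, and by interpolation

$$\theta(x)\le\alpha+2e^{\beta/n}(\max\theta)\,e^{-\beta(a-|x-t|)}.$$

Squaring gives (d). Q.e.d.

(3.3) COROLLARY. *Let $\delta\le h$ and $j\in\{1,2\}$. If $b\le\sqrt{p_o(x)}\,(\delta/(x-t))^j\le Cb$ on $I=(t,t+\delta]$, then $\int_I\mathrm{kl}(p_o,p^{nh})\ge c\,b^2\delta$.*

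PROOF. We have $\sqrt{p_o}\ge b/4$ on half of $I$, and $\sqrt{p_o}\le b/100$ on a fixed fraction of $I$. By (2.4), either $\sqrt{p^{nh}}\le b/8$ throughout $I$, or $\sqrt{p^{nh}}\ge b/(8e)$ throughout $I$. Now use $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$. Q.e.d.

PROOF OF REMARK (1.12). Since $\mathrm{kl}(u,v)\ge\frac14\min(u,v)\log^2(u/v)$, for $v\ge\varepsilon$ we have $|\partial_u\sqrt{\mathrm{kl}(u,v)}|\le\min(u,\varepsilon)^{-1/2}$. Changing $u$ by at most $\varepsilon$ thus changes $\sqrt{\mathrm{kl}}$ by at most $2\sqrt\varepsilon$, and the triangle inequality gives (a). For (b), Corollary (3.3) on $(0,h]$ gives $\Lambda(p_o,p^{nh})\ge ch^3$. Since $\varepsilon=o(h^3)$, part (a) transfers this to $p_h$. Q.e.d.

## 4. STRONG CONVEXITY IN THE ANGLE

We prove (2.2). Recall that for intervals $J$ with $|J|\asymp h$,

$$\max_Jf^2\le Ch^{-1}\int_J\bigl(f^2+h^2|f'|^2\bigr).\tag{4.1}$$

Also, $n^{-1}\sum_if(x_i)^2$ differs from $\|f\|^2$ by at most $n^{-1}\int|(f^2)'|\le\varepsilon\|f\|_h^2$.

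As a function of the angle, the $i$-th term of the negative log-likelihood has derivative $4(\sin^2\theta-y_i)/\sin2\theta$ and second derivative at least $2$. The function $\vartheta=\alpha+(1-4\alpha/\pi)\theta_o$ is feasible. Put $f=\theta-\vartheta$. The derivative of the objective at $\theta$ in the direction $f$ is nonpositive, and so

$$\|f\|_h^2\le\frac2n\sum_if(x_i)^2+8h^2\|f'\|^2\le\frac4n\sum_i\frac{y_i-\sin^2\vartheta(x_i)}{\sin2\vartheta(x_i)}f(x_i)-8h^2\int_0^1\vartheta'f'.$$

The last term is at most $8Lh^m\|f\|_h$, after an integration by parts if $m=2$.

Since $\vartheta$ lies between $\theta_o$ and $\pi/4$, and within $\alpha$ of $\theta_o$, we have $|p_o-\sin^2\vartheta|\le\alpha\sin2\vartheta$. For the same reason, the uncorrelated variables $\delta_i=(y_i-p_o(x_i))/\sin2\vartheta(x_i)$ have variance at most $\frac14$.

By (4.1), point evaluations have squared norm at most $C/h$ with respect to $\|\cdot\|_h$. As in §4 of EL, the norm $\zeta$ of the functional $g\mapsto n^{-1}\sum_i\delta_ig(x_i)$ then satisfies $\mathbb E\zeta^2\le C\varepsilon$. Altogether, $\|f\|_h\le C(\zeta+\alpha+h^m)$. As $\|\vartheta-\theta_o\|_h\le C\alpha$, this proves (2.2).

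## 5. THE IRREGULAR DIPS

We first find a scale on which $p_o$ is nearly constant. Extend $\theta_o$ to an even function of period $2$. By (1.4), it has $m$ locally square integrable derivatives. Let

$$W(x)=2+\sup_{0<r\le1}\frac1r\int_{x-r}^{x+r}|\theta_o^{(m)}|,\qquad s(x)=\Bigl(\frac{\theta_o(x)}{W(x)}\Bigr)^{1/m}\le1.$$

The Hardy-Littlewood maximal theorem gives $\|W\|\le C$. We ignore the null set where $W=\infty$. For $d=|t-x|\le1$,

$$|\theta_o(t)-\theta_o(x)|\le W(x)\{(s(x)+d)^m-s(x)^m\}.\tag{5.1}$$

For $m=1$ this is immediate. For $m=2$, the Taylor remainder is at most $d^2W$, and $\theta_o(x\pm s)\ge0$ forces $|\theta_o'(x)|\le2sW$, as in GLAESER (1963). (If $s=0$, then $x$ is a minimum and $\theta_o'(x)=0$.)

Only points with $p_o(x)>0$ matter below. Put $\rho(x)=\eta s(x)/20$. Since $u\cot u\le1$ on $(0,\pi/2]$, the bound (5.1) implies

$$|\log(p_o(t)/p_o(x))|\le\eta/2\qquad\text{for }|t-x|\le\rho(x).\tag{5.2}$$

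Let $\lambda=p_o/\varepsilon$, so that $\phi\le\log\lambda\le K$. Let $B=\varepsilon+h^{2m}W^2$, so that $\int_0^1B\le C\varepsilon$. We have

$$p_o\Bigl(\frac h\rho\Bigr)^{2m}\le C_\eta h^{2m}W^2,\qquad\frac h\rho\log_+\lambda\le C\,\frac h\rho\,\lambda^{1/(2m)}\le C\Bigl\{1+\lambda\Bigl(\frac h\rho\Bigr)^{2m}\Bigr\}.$$

It follows that

$$p_o\log_+\frac h\rho+\frac{\log_+\lambda}{n\rho}\le C_\eta B.\tag{5.3}$$

(5.4) LEMMA. *Let $J\subset[0,1]$ be a closed interval containing $x$, of length $0<\ell\le\rho(x)$. Then*

$$\mathbb P\bigl[\max_Jp^{nh}<e^{-5}p_o(x)\min(1,\ell/h)\bigr]\le\frac C{n\ell p_o(x)}.$$

*For four-wise independent responses, the bound $C(n\ell p_o(x))^{-2}$ holds as well.*

PROOF. Put $N=n\ell p_o(x)$. We may assume that $N>2$. Then $J$ contains at least $n\ell/2$ design points, and $\nu=\mathbb ES(J)\ge N/4$ by (5.2). Chebyshev's inequality gives $\mathbb P[S(J)\le N/8]\le C/N$. Under four-wise independence, the fourth central moment of $S(J)$ is at most $\nu+3\nu^2$, which gives $C/N^2$.

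If $S(J)>N/8$, then by Lemma (3.2)(b) the odds $p^{nh}/(1-p^{nh})$ exceed $p_o(x)\min(1,\ell/h)/64$ somewhere on $J$. This excludes the event in question. Q.e.d.

Take $\ell=\min(\rho,h)$. Outside the event of the lemma, (2.4) gives $\phi(x)\le7+\log(h/\ell)$. Hence

$$p_o\,\mathbb E(\phi-7)_+\le p_o\log\frac h\ell+\frac{C\log_+\lambda}{n\ell}\le\begin{cases}C_\eta B&\text{if }\rho<h,\\ CK\varepsilon&\text{if }\rho\ge h.\end{cases}\tag{5.5}$$

PROOF OF (2.3). Fix $x$, and let $r=\min(x,1-x)$. We claim that

$$p_o(x)\,\mathbb E\bigl[(\phi(x)-A)_+\mathbf 1\{x\in\mathcal I\}\bigr]\le C_\eta B(x)+\frac{CK}{n\max(r,h)}.$$

If $\rho<h$ or $r<h$, this follows from (5.5).

Otherwise, put $\ell=\min(\rho,r,hK)\ge h$. A dip whose closure lies in $(x-\ell,x+\ell)$ is regular. So if $x\in\mathcal I$, the closure of its dip contains $[x-\ell,x]$ or $[x,x+\ell]$. On that interval $p^{nh}\le e^{1-A}p_o(x)$. By Lemma (5.4), the left hand side of the claim is at most $C\log_+\lambda/(n\ell)$. Now use $1/\ell\le1/\rho+1/r+1/(hK)$ and (5.3).

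Integrating the claim proves (2.3), since $n^{-1}K\log(1/h)=o(\varepsilon)$. Q.e.d.

## 6. A REPRODUCING KERNEL HILBERT SPACE OF ORDER ONE HALF

We prove (2.6). For functions on $\mathbb R$, let $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$, and

$$[f]^2=\frac1{2\pi}\int|\omega|\,|\hat f(\omega)|^2d\omega=\frac1{2\pi}\iint\frac{|f(x)-f(t)|^2}{|x-t|^2}\,dx\,dt.\tag{6.1}$$

The double integral shows that $[\sum f_j]^2\le\sum[f_j]^2$ for nonnegative functions with disjoint supports.

The semicircle $\sigma(x)=\sqrt{(1-x^2)_+}$ has $\hat\sigma(\omega)=\pi J_1(\omega)/\omega$, where $J_1$ is the Bessel function. The identity $\int_0^\infty J_1(\omega)^2\omega^{-1}d\omega=\frac12$ gives

$$[\sigma]^2=\frac\pi2=\int\sigma.\tag{6.2}$$

**The space.** Give $H^1(\mathbb R)$ the norm

$$\|f\|_*^2=[f]^2+\frac\eta{hK}\|f\|^2+\eta^3h\|f'\|^2.$$

Every point evaluation has squared norm

$$\mathfrak R=\frac1\pi\int_0^\infty\frac{d\omega}{\eta/(hK)+\omega+\eta^3h\omega^2}\le\frac{2+\log(K/\eta^4)}\pi,$$

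as one sees by splitting the integral at $\eta/(hK)$ and $1/(\eta^3h)$. Consider the random functional

$$Z(f)=\frac1n\sum_{i:\,p_o(x_i)>0}\frac{p_o(x_i)-y_i}{\sqrt{p_o(x_i)}}\,f(x_i).$$

Because the responses are uncorrelated, its dual norm satisfies

$$\mathbb E\|Z\|^2\le\frac{\mathfrak R}{n^2}\sum_{i=1}^n(1-p_o(x_i)).\tag{6.3}$$

**The test function.** Let $g=(\sigma-\eta)_+$. Then

$$0\le g\le1,\qquad|g'|\le1/\eta,\qquad[g]^2\le\pi/2,\qquad\int g\ge\pi/2-2\eta.$$

Place a copy of $g$ on each of the dips $I_j$, by setting

$$G(x)=\sum_j\sqrt{p_j}\,a_j\,g\bigl((x-t_j)/a_j\bigr).$$

The seminorm (6.1) is invariant under dilations, so $[G]^2\le\pi Q/2$. Since $h\le a_j\le hK$, also $\|G\|^2\le2hKQ$ and $\|G'\|^2\le2Q/(\eta^2h)$. Thus

$$\|G\|_*^2\le(\pi/2+4\eta)\,Q.\tag{6.4}$$

On $I_j$ we have $p^{nh}\le\eta p_j$, so Lemma (3.2)(b) gives $S(I_j)\le18\eta\,na_jp_j$. As $g$ has total variation at most $2$,

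$$\frac1n\sum_ig\bigl((x_i-t_j)/a_j\bigr)\ge a_j(\pi/2-2\eta-2\varepsilon).$$

Finally, $e^{-\eta}p_j\le p_o\le p_j$ on $I_j$. Therefore

$$Z(G)\ge\bigl\{e^{-\eta/2}(\pi/2-2\eta-2\varepsilon)-18\eta e^{\eta/2}\bigr\}\,Q.$$

Comparing this with $Z(G)\le\|Z\|\,\|G\|_*$ and (6.4), we obtain $Q\le(2/\pi+C\eta)\|Z\|^2$. Now (6.3) gives (2.6).

## 7. A LEAST FAVORABLE SEQUENCE

To prove Proposition (2.7), we create runs of zeros at the smallest possible cost in variance. The optimal profile is that of a gap in a logarithmic Coulomb gas, cf. DYSON (1962). Mixing strategies to obtain exact second moments is a device also used by PĂTRAŞCU and THORUP (2016). Here the mixing is done frequency by frequency.

(7.1) LEMMA. *There is a smooth, compactly supported $\psi\le1$, with $\psi=1$ on $[-1,1]$ and $\int\psi=0$, such that*

$$\int_0^\infty|\hat\psi(\omega)|^2\,\frac{d\omega}\omega\le(1+\eta)\frac{\pi^2}2.$$

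PROOF. Let $F(x)=x-\mathrm{sgn}(x)\sqrt{(x^2-1)_+}$. Then $F-i\sigma$ is the boundary value of $z-\sqrt{z^2-1}$, which is in the Hardy space $H^2$ of the upper half plane. So $|\hat F|=|\hat\sigma|$, and $[F]^2=\pi/2$ by (6.2). Moreover, $F'=1$ on $(-1,1)$ and $F'<0$ outside $[-1,1]$. At infinity, $F=\mathcal O(|x|^{-1})$ and $F'=\mathcal O(x^{-2})$.

Multiply $F$ by a smooth cutoff at a large scale. This changes $F$ arbitrarily little in $H^1$ and keeps its derivative at most $1$. Next, convolve with a smooth probability density on $[-\delta,\delta]$, which does not increase the seminorm. Call the result $F_1$, and put $\psi(x)=F_1'((1-\delta)x)$. The integral in the lemma equals $\pi(1-\delta)^{-2}[F_1]^2$, which meets the bound when the scale is large and $\delta$ is small. Q.e.d.

**The construction.** Put

$$\mu=\lceil1/\eta\rceil,\qquad M=\lceil nH^{3/2}\rceil,\qquad p_*=\mu/M,\qquad\gamma=\frac{2(1-4\eta)}{\pi^2\mu},$$

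$$D=\lceil H^{-3/4}\rceil,\qquad r_-=H^{-2/5},\qquad r_+=H^{-3/5}.$$

A *block* consists of $M$ consecutive cells $((i-1)/n,i/n)$, and a *group* of $D$ consecutive blocks. Fill $T$ with $(1+o(1))\,n|T|/(MD)$ disjoint groups. Different groups will be independent. The responses outside the groups are independent of each other and of the groups.

Within a group, we first draw a vector $(z_1,\dots,z_D)$. For $\omega\in\Omega=(2\pi/D)\mathbb Z\cap(-\pi,\pi]$, let

$$f(\omega)=\gamma\mu^2\sum_{j\in\mathbb Z}\int_{r_-}^{r_+}|\hat\psi(r(\omega+2\pi j))|^2\,\frac{dr}r.$$

The terms with $j\ne0$ add up to $o(1)$, uniformly in $\omega$, because $\hat\psi$ decays rapidly. So $f\le(1-2\eta)\mu$ by Lemma (7.1). Given a parameter $v\in[(1-2\eta)\mu,\mu]$, choose one of the following alternatives.

(i) With probability $\gamma D\int_{r_-}^{r_+}r^{-3}dr$, draw $r\in[r_-,r_+]$ with density proportional to $r^{-3}$, and independently $U$ uniform on $[0,D)$. Set $z_b=\mu\{1-\psi((b-U)/r)\}$, where $b-U$ is reduced modulo $D$ to $[-D/2,D/2)$.

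(ii) For each $\omega\in\Omega$, with probability $2(v-f(\omega))/(D\mu^2)$, set $z_b=\mu\{1+\cos(\omega b+\Phi)\}$, with $\Phi$ uniform on $[0,2\pi)$.

(iii) With the remaining probability, set $z_b=\mu$ for all $b$.

This is legitimate, since (i) has probability $\mathcal O(H^{1/20})$ and (ii) has total probability at most $2/\mu$. Note also that $r_+=o(D)$, so the support of $\psi(\cdot/r)$ fits in one period.

We have $0\le z_b\le C_\eta$ and $\mathbb Ez_b=\mu$. By Parseval's identity on the circle of length $D$, alternative (i) contributes

$$\frac1D\sum_{\omega\in\Omega}f(\omega)\cos\omega(b-b')$$

to $\mathrm{Cov}(z_b,z_{b'})$. Alternative (ii) contributes the same sum with $v-f$ in place of $f$. So the $z_b$ are uncorrelated, with variance $v$.

Next, let $S_b=\lfloor z_b+\xi_b\rfloor$, with the $\xi_b$ uniform on $[0,1)$ and independent of each other and of $z$. The $S_b$ are uncorrelated, with mean $\mu$. Their common variance lies in $[v,v+\frac14]$ and depends continuously on $v$. Since $2\eta\mu\ge2$ and $p_*\to0$, we may choose $v$ so that this variance equals $\mu(1-p_*)$.

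Finally, given the counts, place $S_b$ ones uniformly at random in block $b$, independently for different blocks. Then $\mathbb Ey_i=p_*$. For distinct indices in the same block,

$$\mathbb E[y_iy_j]=\frac{\mathbb E[S_b(S_b-1)]}{M(M-1)}=p_*^2.$$

For indices in different blocks, $\mathbb E[y_iy_j]=\mu^2/M^2=p_*^2$. So the responses are pairwise independent.

PROOF OF PROPOSITION (2.7). Say that a group has a *hole of size* $s=rM/n$ if it uses (i) with $r_++1\le U\le D-r_+-1$. At least $2r-1$ consecutive blocks are then empty, so the group contains an interval of half-length $(1-\eta)s$ without ones.

For each integer $k$ with $[e^k,e^{k+1})\subset[H^{21/20},H^{19/20}]$, let $X_k$ be the sum of $p_*s^2$ over the holes with $s\in[e^k,e^{k+1})$. Uniformly in $k$,

$$\mathbb EX_k=(1+o(1))\,\frac{n|T|}{MD}\cdot\gamma D\cdot\frac{p_*M^2}{n^2}=(1+o(1))\,\frac{\gamma\mu|T|}n.$$

The contributions of the groups are independent, and each is at most $p_*H^{19/10}=\mathcal O(H^{2/5}/n)$. Hence $\mathrm{Var}\,X_k=\mathcal O(H^{2/5})(\mathbb EX_k)^2$. There are $\mathcal O(\log n)$ values of $k$. So, with probability tending to one,

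$$X_k\ge(1-\eta)\gamma\mu|T|/n\qquad\text{for all these }k.\tag{7.2}$$

Also with probability tending to one, $S(J)\le C_\eta p_*n|J|$ for all intervals with $|J|\ge H/\log n$. For the responses inside the groups this always holds, because $S_b\le C_\eta$. For the others, use Chernoff's bound and a union bound over at most $n^2$ index ranges, noting that $np_*H/\log n$ exceeds a positive power of $n$.

Assume both events, and let $H/\log n\le h\le H\log n$. Then $\log(p_*/\varepsilon)\asymp\log n$, and Lemma (3.2)(c) gives $P\le C_\eta p_*$. Consider a hole of size $s\le h\log(p_*/\varepsilon)$, with empty interval $(t-a,t+a)$, where $a=(1-\eta)s$. By Lemma (3.2)(d), on this interval

$$\mathrm{kl}(p_*,p^{nh}(x))\ge p_*\{(1-\varepsilon)(a-|x-t|)/h-C_\eta\}.$$

So the hole contributes at least $(1-3\eta)p_*s^2/h$ to the loss, provided that $s\ge Rh$ for a large constant $R=R(\eta)$.

The range $[Rh,\ h\log(p_*/\varepsilon)]$ contains $\log\log n-\mathcal O(1)$ of the intervals $[e^k,e^{k+1})$. Summing (7.2) over them, and using $\gamma\mu=2(1-4\eta)/\pi^2$, completes the proof. Q.e.d.

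## 8. OTHER SMOOTHING PARAMETERS AND OTHER PENALTIES

PROOF OF THEOREM (1.7). Let $\delta=1/\lceil(n/\log\log n)^{1/(2m+1)}\rceil$. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $T=[0,\frac13]$ and to zero on $[\frac23,1]$. With $\eta=1/100$ and $p_*$ as in Proposition (2.7), put

$$\theta_o(x)=\chi(x)\arcsin\sqrt{p_*}+c_L(1-\chi(x))\,\delta^m\sin^2(\pi x/\delta).$$

For a small constant $c_L$ and large $n$, we have $p_o\in\mathcal F_m$. Since $\delta^{2m}=o(p_*)$, also $p_o\le2p_*$. Use the responses of the proposition. We show that the loss is at least $c\delta^{2m}$ in each of three ranges.

For $h\ge\delta$, apply Corollary (3.3) to all the intervals $(j\delta,(j+\frac12)\delta]$ in $[\frac23,1]$.

For $H/\log n\le h\le\delta$, the proposition bounds the loss below by $c(n\delta)^{-1}\log\log n\asymp\delta^{2m}$. This holds simultaneously in $h$, with probability tending to one.

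For $h<H/\log n$, we have $p^{nh}\ge\varepsilon\ge H^{2m}\log n$. On $[\frac23,1]$, however, $p_o\le C\delta^{2m}=o(H^{2m}\log n)$. So the loss is at least $cH^{2m}\log n$. Q.e.d.

For Theorem (1.9), we need a substitute for Lemma (3.2)(d). Constants may now depend on $w$.

(8.1) LEMMA. *There exists $c_1>0$ such that, if $[t-a,t+a]\subset[0,1]$ contains no ones and $a\le hK$, then*

$$p^w(x)\le2e^{-c_1(a-|x-t|)/h}\qquad\text{for }|x-t|\le a.$$

*The same bound holds for $1-p^w$ if the interval contains no zeros.*

PROOF. Concavity gives $w(p)\ge cp(1-p)$, so the penalty is at most a constant times that of (1.2). Suppose that $p^w\le\tau$ on a closed subinterval $I$ of length at least $2h$, where $\varepsilon K\le\tau\le1$.

Modify $p^w$ on $I$ as follows. Its angle descends linearly to $\alpha$ over a distance $h$ from each end, and equals $\alpha$ in between. The penalty on $I$ is then at most $C\tau h$. The middle part contributes at most $C\varepsilon hK\le C\tau h$ to $L_n$.

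The two ramps also contribute at most $C\tau h$ to $L_n$. This is clear if $\tau\le\frac12$. Otherwise, the cosine of the angle is at least $cd/h$ at distance $d$ from the end, so the contribution is at most $2K/n+Ch\le Ch$.

By minimality, $n^{-1}\sum_{x_i\in I}p^w(x_i)\le C_1\tau h$. So $p^w>\tau/2$ at no more than $2C_1nh$ design points of $I$. Put $C_2=2C_1+2$. If $|I|>2C_2h$, then within $C_2h$ of each end there is a point where $p^w\le\tau/2$. Between these two points $p^w\le\tau/2$ as well, since otherwise truncation at $\tau/2$ would lower the objective.

Start with $\tau=1$ and iterate. With $d=a-|x-t|$, this gives

$$p^w(x)\le\max\{\varepsilon K,\ 2^{1-d/(C_2h)}\}.$$

For $d\le hK$, the second term is at least $\sqrt\varepsilon\ge\varepsilon K$. The claim for $1-p^w$ follows on replacing $w(p)$ by $w(1-p)$. Q.e.d.

PROOF OF THEOREM (1.9). The sequence (1.8) is a classical source of pairwise independence, cf. JOFFE (1971). For $i\ne j$, the map $(U,V)\mapsto(U+iV,U+jV)$ preserves the uniform law on the torus. If $p_o\equiv\frac12$, adding $\frac12$ to $U$ changes the sign of every $2y_i-1$. All triple products of these signs then have mean zero, which gives three-wise independence.

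Condition on $U$ and on $V\in[\varepsilon/K,\varepsilon]$. As a function of $x_i$, the phase $U+iV$ has period $\ell=1/(nV)\in[h,hK]$. Consider a full period, starting at phase zero, and let $p$ be the value of $p_o$ there. By uniform continuity, the period contains a run of ones of length $(p-o(1))\ell$ and a run of zeros of length $(1-p-o(1))\ell$.

The integrand of $\Lambda(p_o,p^w)$ is at least

$$p_o\log\frac1{p^w}+(1-p_o)\log\frac1{1-p^w}-\log2.$$

By Lemma (8.1), the period thus contributes at least

$$\frac{c_1\ell^2}{4h}\bigl\{p(1-p)^2+(1-p)p^2-o(1)\bigr\}-C\ell.$$

Summing over the periods and using $\ell/h=\varepsilon/V$, we get, uniformly in $U$ and $V$,

$$\Lambda(p_o,p^w)\ge\frac{c_1\varepsilon}{4V}\Bigl\{\int_0^1p_o(1-p_o)-o(1)\Bigr\}-C.$$

Integration over $\varepsilon/K\le V\le\varepsilon$ proves the theorem, with $c_w=c_1/4$. Q.e.d.

## 9. REMOVING THE ITERATED LOGARITHM

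PROOF OF THEOREM (1.11). Fix $\eta=1/100$. By symmetry, it suffices to treat one of the two terms of the loss.

(a) By (2.1) and (2.2), it is enough to show that $p_o\,\mathbb E(\phi-7)_+\le CB$. This is trivial where $\lambda\le1$, and it is (5.5) where $\rho<h$. At the remaining points, Lemma (5.4) with $\ell=kh$ and (2.4) give

$$\mathbb P[\phi>5+2k]\le C(\lambda k)^{-2},\qquad1\le k\le\rho/h.$$

Integrate over $k$. For the levels above $5+2\rho/h$, use the bound at $k=\rho/h$ together with $\phi\le\log\lambda$. By (5.3),

$$p_o\,\mathbb E(\phi-7)_+\le\frac{Cp_o}{\lambda^2}+\frac{C\log\lambda}{n\rho}\le CB.$$

(b) Let $q=(p^{nh})^\sharp$ and $\bar q=(1-p^{nh})^\sharp$. The inequality $\log u\le u-1$, applied to $u=q+\bar q$, gives

$$\Lambda(p_o,\tilde p)\le\mathrm{KL}(p_o,q)+\mathrm{KL}(1-p_o,\bar q).$$

We bound the first term by means of (2.1), with $b=11$. Let

$$f^*(x)=\sup_t\ |\theta(t)-\theta_o(t)|\,(1+|t-x|/h)^{-2}.$$

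Partition $[0,1]$ into intervals of length comparable to $h$, and apply (4.1) on each. This gives $\|f^*\|\le C\|\theta-\theta_o\|_h$.

By (5.1), $\theta_o(t)\le\pi\sqrt{p_o(x)}+2|t-x|^mW(x)$. Since $\pi^2<10$, the definition (1.10) then yields

$$\sqrt{p_o}-f^*\le\sqrt q\le\sqrt{p_o}+f^*+h^mW.$$

So $\mathbb E\|\sqrt q-\sqrt{p_o}\|^2\le C\varepsilon$, by (2.2).

It remains to consider $\phi^\sharp=\log(p_o/q)\le\phi$. As in (a), we may assume that $\lambda>1$ and $\rho\ge h$. Lemma (5.4) and (1.10) give

$$\mathbb P[\phi^\sharp>8+4\log(1+k)]\le C(\lambda k)^{-1},\qquad1\le k\le\rho/h.$$

Therefore, again by (5.3),

$$p_o\,\mathbb E(\phi^\sharp-11)_+\le C\varepsilon\int_1^\infty\frac{dk}{k(1+k)}+\frac{C\log\lambda}{n\rho}\le CB.$$

Integration over $[0,1]$ completes the proof. Q.e.d.
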